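# A SHARP BUDGET CEILING FOR STOCHASTIC KRIGING PREDICTION AND ITS IMPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask whether additional simulation replications can destroy the consistency of the stochastic kriging (SK) predictor. For the Gaussian kernel they can, and we find the exact budget at which this happens. With $k$ random design points in any dimension, SK is consistent for every $s$-Hölder mean response under every allocation within a budget $B_k$ if and only if $B_k=o\big(k(\log k/\log\log k)^{2s}\big)$. The same condition characterizes information consistency over this class. In one dimension, we also identify, up to a boundary case, the responses that need no ceiling. The mean number of customers in an M/M/1 queue is not among them.

## 1 INTRODUCTION

An analyst who builds a metamodel of an expensive stochastic simulation must decide where to simulate and how many replications to make at each design point. Stochastic kriging (SK), due to Ankenman et al. (2010), accepts any such allocation and weights each sample mean by its precision. It is therefore natural to cover the design space first and to spend the remaining effort where interest is greatest. One expects that the extra replications can do no harm.

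A result of Zhang and Chen (2021) gives reason to examine this expectation. Extending Seeger et al. (2008), they proved that SK is information consistent when the mean response lies in the reproducing kernel Hilbert space (RKHS) of the kernel and the budget does not grow too *quickly*. Their condition is restrictive for Matérn kernels, while it admits every polynomial budget for the Gaussian kernel. Inside the RKHS, this ceiling has no counterpart in prediction, because the mean squared error is bounded by a multiple of the predictive variance, which falls as replications are added. The Gaussian RKHS, however, contains no nonzero polynomial (Minh 2010), so most responses of interest lie outside it.

Earlier analyses do not say whether a ceiling is needed there. Wang and Haaland (2019) bounded the error of SK under the Gaussian process model. For noise of constant variance, van der Vaart and van Zanten (2011) showed that the Gaussian kernel learns finitely smooth functions at a logarithmic rate, and Wang and Jing (2022) treated finitely smooth kernels with misspecified smoothness. For other objections to the Gaussian kernel, see Karvonen and Oates (2026).

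Two lines of work come closest to our question. On the statistical side, Amortila et al. (2024) showed that least squares can multiply its misspecification error by the ratio of the test and training densities. Their lower bound uses a class of two functions built for the purpose. On the numerical side, Platte and Driscoll (2005) found a Runge phenomenon for noiseless Gaussian interpolation, and Yarotsky (2013) proved convergence on arbitrary univariate nodes for functions analytic in a sufficiently large region. Our design is well spread and the predictor is regularized by the correct noise variances. Only the replication counts vary.

In this paper, we show that the ceiling is real. Write $L=\log k/\log\log k$. We prove that the worst-case integrated mean squared error over an $s$-Hölder ball has exact order $(B_k/k)L^{-2s}$, over a range of budgets that includes the threshold. We then show that heavy replication in one region makes SK disregard the outputs from all other regions, and we determine which univariate responses are immune. Section 2 reviews SK, Section 3 states and proves the results, and Section 4 concludes.

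## 2 A BRIEF REVIEW ON STOCHASTIC KRIGING AND ITS CONSISTENCY

At each design point $\mathbf x_i\in\mathscr X=[-1,1]^d$, $i=1,\ldots,k$, we make $n_i\ge1$ replications and observe
$$\mathscr Y_j(\mathbf x_i)=f_0(\mathbf x_i)+\varepsilon_j(\mathbf x_i),\qquad j=1,\ldots,n_i .$$
The errors are independent centered normal variables with known variances $\mathsf V(\mathbf x_i)$. An *allocation within budget $B_k$* satisfies $\sum_i n_i\le B_k$. It may depend on $k$ and on the design points, but not on the outputs.

Put $t_i=n_i/\mathsf V(\mathbf x_i)$ and $\boldsymbol\Sigma_\varepsilon=\mathrm{diag}(1/t_i)$. For a kernel $K$, let $\boldsymbol\Sigma_f=(K(\mathbf x_i,\mathbf x_j))_{i,j}$ and $\mathbf k(\mathbf x)=(K(\mathbf x,\mathbf x_i))_i$. If $\bar{\mathscr Y}$ is the vector of sample means, the SK predictor and predictive variance are
$$\mu(\mathbf x)=\mathbf k(\mathbf x)^\top(\boldsymbol\Sigma_f+\boldsymbol\Sigma_\varepsilon)^{-1}\bar{\mathscr Y},\qquad \sigma^2(\mathbf x)=K(\mathbf x,\mathbf x)-\mathbf k(\mathbf x)^\top(\boldsymbol\Sigma_f+\boldsymbol\Sigma_\varepsilon)^{-1}\mathbf k(\mathbf x).$$

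Let $\mathscr H$ be the RKHS of $K$, with norm $\|\cdot\|_K$. For any function $f$ and any $g\in\mathscr H$, define
$$J_f(g)=\|g\|_K^2+\sum_i t_i\big(f(\mathbf x_i)-g(\mathbf x_i)\big)^2,\qquad Q(g)=J_0(g).$$
Let $Sf$ be the minimizer of $J_f$ and $\Phi(f)$ its minimum. The map $S$ is linear, and the standard correspondence with kernel ridge regression (Kanagawa et al. 2025) gives
$$J_f(g)=\Phi(f)+Q(g-Sf),\qquad\text{in particular}\qquad \Phi(f)+Q(Sf)=\sum_i t_if(\mathbf x_i)^2, \tag{1}$$
$$\mathrm E\,\mu=Sf_0,\qquad \mathrm{Var}\,\mu(\mathbf x)\le\sigma^2(\mathbf x)=\sup\{h(\mathbf x)^2:Q(h)\le1\}. \tag{2}$$

Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform probability measure on $\mathscr X$. Given the design, the integrated mean squared error is
$$\mathrm{IMSE}_k=\mathrm E\|\mu-f_0\|_2^2=\|Sf_0-f_0\|_2^2+\mathrm E\|\mu-Sf_0\|_2^2 .$$
We call SK *consistent* if the average of $\mathrm{IMSE}_k$ over the design tends to zero.

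Let $\mathbf f_0=(f_0(\mathbf x_i))_i$, and let $D_k$ be the Kullback–Leibler divergence $D[\mathscr N(\mathbf f_0,\boldsymbol\Sigma_\varepsilon),\mathscr N(\mathbf 0,\boldsymbol\Sigma_f+\boldsymbol\Sigma_\varepsilon)]$. As in Zhang and Chen (2021), SK is *information consistent* if the average of $D_k/k$ over the design tends to zero. With $\mathbf B=\mathbf I_k+\boldsymbol\Sigma_\varepsilon^{-1}\boldsymbol\Sigma_f$, we have $2D_k=\Phi(f_0)+\log|\mathbf B|+\mathrm{tr}\,\mathbf B^{-1}-k$. The eigenvalues of $\mathbf B$ are at least one, so
$$\Phi(f_0)\le2D_k\le\Phi(f_0)+\log|\mathbf B|. \tag{3}$$

## 3 MAIN RESULTS

The following assumptions hold throughout.

**Assumption 1** The kernel is $K(\mathbf x,\mathbf x')=\tau^2\exp(-\theta|\mathbf x-\mathbf x'|^2)$, with $\tau,\theta>0$ fixed. The design points are i.i.d. Their density and the function $\mathsf V$ are bounded above and bounded away from zero on $\mathscr X$.

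**Assumption 2** The budget satisfies $k\le B_k=\mathscr O(k^b)$ for some $b\ge1$.

The letters $c,C$ denote positive constants that do not depend on $k$, the design or the allocation. All estimates are for $k$ beyond a nonrandom threshold. By Stirling's formula, with $L=L_k=\log k/\log\log k$ and fixed $u>0$,
$$N\sim uL\quad\Longrightarrow\quad N!=k^{u+o(1)}\ \text{ and }\ C^N=k^{o(1)}. \tag{4}$$
For $s>0$, the space $\mathscr C^s$ consists of the functions whose derivatives of order $r=\lceil s\rceil-1$ are Hölder continuous with exponent $s-r$. The space $\mathscr C^0$ consists of the continuous functions, with the supremum norm.

Partition $\mathscr X$ into $q^d$ congruent cubes, called *cells*, where $q=\lceil k^{1/(2d)}\rceil$. Let $G_k$ be the event that each cell contains between half and twice its expected number of design points. Chernoff's bound gives $\mathrm P(G_k^c)\le Ce^{-c\sqrt k}$. Write $\|u\|_k^2=k^{-1}\sum_iu(\mathbf x_i)^2$, and let $\mathrm{osc}(u)$ be the largest oscillation of $u$ on a cell. Comparing values within each cell shows that, on $G_k$,
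$$\|u\|_2\le C\big(\|u\|_k+\mathrm{osc}(u)\big),\qquad \|u\|_k\le C\big(\|u\|_2+\mathrm{osc}(u)\big). \tag{5}$$

Let $\mathscr P_N$ denote the real polynomials of degree at most $N$, and put $\rho(z)=|z+\sqrt{z^2-1}|\ge1$ for complex $z$. We use four classical facts (Timan 1963; Trefethen 2013).

- **(P1)** For $p\in\mathscr P_N$, we have $\|p\|_\infty\le(N+1)^d\|p\|_2$ and $\|\partial_lp\|_\infty\le N^2\|p\|_\infty$.
- **(P2)** For univariate $p\in\mathscr P_N$, we have $|p(z)|\le\rho(z)^N\|p\|_\infty$. Hence, in any dimension, the coefficients of $p$ and its values on $\mathscr X$ are at most $C^N$ times its maximum modulus on a fixed box.
- **(P3)** A real function on $[-1,1]$ that extends analytically to the ellipse $\{\rho(z)<\varrho\}$, with modulus at most $M$, is uniformly within $2M\varrho^{-N}/(\varrho-1)$ of $\mathscr P_N$.
- **(P4)** Every $f\in\mathscr C^s$ is uniformly within $CN^{-s}\|f\|_{\mathscr C^s}$ of $\mathscr P_N$.

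Finally, put $w(\mathbf x)=e^{-\theta|\mathbf x|^2}$. By Steinwart et al. (2006), $\mathscr H$ consists of the functions $h=wF$, with $F=\sum_\alpha c_\alpha\mathbf z^\alpha$ and real $c_\alpha$, for which
$$\tau^2\|h\|_K^2=\sum_\alpha\frac{\alpha!\,c_\alpha^2}{(2\theta)^{|\alpha|}}=\Big(\frac{2\theta}\pi\Big)^d\int_{\mathbb C^d}|F|^2e^{-2\theta|\mathbf z|^2}<\infty .$$
The Cauchy–Schwarz inequality gives
$$|F(\mathbf z)|\le\tau\|h\|_Ke^{\theta|\mathbf z|^2}. \tag{6}$$

Our first lemma compares $\mathscr H$ with polynomials. The same number $\gamma_N$ appears in both halves of Part 3, and this is what makes the later lower bound sharp.

**Lemma 1** Let $h=wF\in\mathscr H$, let $F_N$ be the Taylor polynomial of $F$ of degree $N$, and let $p\in\mathscr P_N$.

1. $\|wp\|_K^2\le C^{N+1}N!\,\|p\|_\infty^2$ and $\|F-F_N\|_{\mathscr C^1}^2\le C^{N+1}\|h\|_K^2/N!$.
2. For fixed $A>0$, $\|F\|_{\mathscr C^1}\le CL^{d+2}\|h\|_2+k^{-A}\|h\|_K$.
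3. Put $\gamma_N=N!(2/\theta)^N$, with $N\ge2\theta$. If $p$ depends on one coordinate only, then $\|wp\|_K^2\le C\gamma_N\|p\|_\infty^2$. A real entire function of one variable with modulus at most $Me^{\theta|z|^2}$ is within $CM\gamma_N^{-1/2}$ of $\mathscr P_N$ on $[-1,1]$.

*Proof.* The first bound in Part 1 follows from (P2) and $\alpha!\le N!$. On the polydisc of radius 2, the Cauchy–Schwarz inequality gives $|F-F_N|^2\le\tau^2\|h\|_K^2\sum_{n>N}(8d\theta)^n/n!$. Cauchy's estimate then yields the second bound.

For Part 2, take $N=\lceil(2A+1)L\rceil$, apply (P1) to $F_N$, and bound the remainder by Part 1 and (4).

For Part 3, note that $\rho(z)^2\le4|z|^2+2$. By (P2) and the integral formula for the norm,
$$\tau^2\|wp\|_K^2\le\|p\|_\infty^2(2/\theta)^N\int_0^\infty(u+\theta)^Ne^{-u}\,du\le e^\theta\gamma_N\|p\|_\infty^2 .$$
For the last claim, apply (P3) with $\varrho^2=2N/\theta$. On that ellipse $|z|^2\le\varrho^2/4+1$, so the squared error is at most $CM^2N^{-1}(e\theta/2N)^N\le CM^2/\gamma_N$. □

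We can now show that information consistency controls prediction.

**Theorem 1** Let $\underline n=\min_in_i$. On $G_k$, every continuous $f_0$ and every allocation satisfy
$$\mathrm{IMSE}_k\le C\Big(\frac{\Phi(f_0)}{k\underline n}+\mathrm{osc}(f_0)^2+k^{-1/(2d)}\big(1+\|f_0\|_\infty^2\big)\Big).$$
In particular, for continuous $f_0$, information consistency implies consistency.

*Proof.* By Part 2 of Lemma 1, every $h\in\mathscr H$ satisfies
$$\mathrm{osc}(h)\le k^{-1/(4d)}\|h\|_2+k^{-b}\|h\|_K. \tag{7}$$
Insert this in (5), and then use (2) and Part 2 again. This gives, on $G_k$,
$$k\|h\|_2^2\le CQ(h),\qquad \sup_{\mathbf x}\sigma^2(\mathbf x)\le CL^{2d+4}/k. \tag{8}$$
The second inequality bounds the variance term.

For the bias, take $h=Sf_0$. Then $\|h-f_0\|_k^2$ and $k^{-2b}\|h\|_K^2$ are both at most $C\Phi(f_0)/(k\underline n)$. Apply (5) to $h-f_0$, use (7) with $\|h\|_2\le\|h-f_0\|_2+\|f_0\|_\infty$, and absorb the small multiple of $\|h-f_0\|_2$. This proves the bound.

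For every design, (1) and $\|h\|_\infty\le\tau\|h\|_K$ give $\mathrm{IMSE}_k\le C(1+B_k\|f_0\|_\infty^2)$. Thus $G_k^c$ contributes $o(1)$ to the average, and the last claim follows from (3). □

The converse needs two lemmas on univariate interpolation. The first lowers the degree of an interpolant at bounded cost. It uses a device of Halász (1983) from the theory of power sums: a polynomial that vanishes at 1 and whose modulus on the unit circle barely exceeds its value at 0.

**Lemma 2** Let $z_1,\ldots,z_m\in[-1,1]$ and $n>8m^3$. For every $p\in\mathscr P_n$ there is $\tilde p\in\mathscr P_{n-1}$ that agrees with $p$ at the $z_j$ and satisfies $\|\tilde p\|_2\le16\|p\|_2$.

*Proof.* Put $M=2m$, $r=1-1/M$ and $g(\zeta)=(1-\zeta)\sum_{0\le l<M^2}(r\zeta)^l$. Then $g(0)=1$ and $g(1)=0$. On the unit circle,
$$|g|\le\frac2{1+r}\big(1+r^{M^2}\big)\le(1+1/M)^2 .$$
Write $z_j=\cos\vartheta_j$ and set
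$$\Pi(\zeta)=\prod_jg(\zeta e^{i\vartheta_j})g(\zeta e^{-i\vartheta_j})=\sum_{l\le M^3}c_l\zeta^l .$$
The $c_l$ are real, $c_0=1$, and $|\Pi|\le e^2$ on the unit circle.

Let $U=\sum_lc_lT_{n-l}$, where the $T_j$ are the Chebyshev polynomials. Then $U(\cos\vartheta)=\mathrm{Re}\big(e^{in\vartheta}\Pi(e^{-i\vartheta})\big)$. So $U$ vanishes at every $z_j$, satisfies $\|U\|_\infty\le e^2$, and has leading coefficient $2^{n-1}$.

By expansion in Legendre polynomials, the coefficient $\lambda$ of $z^n$ in $p$ satisfies
$$|\lambda|\le\sqrt{2n+1}\binom{2n}n2^{-n}\|p\|_2\le2^n\|p\|_2. \tag{9}$$
Take $\tilde p=p-\lambda2^{1-n}U$, and note that $1+2e^2<16$. □

The second lemma selects the weights of an unfavorable allocation. It relies on the little Grothendieck theorem (Pisier 2012, Section 5). That theorem states that for any linear map $T$ from real $\ell_\infty^m$ into a Hilbert space, there is a probability vector $\nu$ with $\|Tu\|^2\le\frac\pi2\|T\|^2\sum_j\nu_ju_j^2$ for all $u$.

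**Lemma 3** Fix $A>0$. Let $L/2\le N\le2L$, $m=\lceil\log^2L\rceil$ and $9\le\Lambda\le L^A$. For nodes $z_j=L^{-1/2}+j\delta$, $j=1,\ldots,m$, define the Hilbert norm
$$|u|_\delta=\min\{\|p\|_2:p\in\mathscr P_N,\ p(z_j)=u_j\text{ for all }j\},\qquad u\in\mathbb R^m .$$
There exist $\delta\in[c/L,C/L]$, a vector $v\in\{-1,1\}^m$ and a probability vector $\nu$ such that
$$|v|_\delta^2=\Lambda,\qquad |u|_\delta^2\le2\Lambda\sum_j\nu_ju_j^2\quad\text{for all }u. \tag{10}$$

*Proof.* The function $\lambda(\delta)=\max_{\|u\|_\infty\le1}|u|_\delta^2$ is continuous, and the maximum is attained at a sign vector. By the little Grothendieck theorem, it suffices to find $\delta$ with $\lambda(\delta)=\Lambda$.

First let $\delta=\delta_1/N$, with $\delta_1$ a large constant. Data with $\|u\|_\infty\le1$ have a piecewise linear interpolant that is bounded by 1 and $(2/\delta)$-Lipschitz. By (P4), some polynomial bounded by $3/2$ matches the data to within $1/2$. Repeating this on the residuals gives an exact interpolant bounded by 3. Hence $\lambda(\delta_1/N)\le9$.

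Next, let $r=m-1$. For $|\mathrm{Re}\,z|\le3/4$ we have $\rho(z)\le e^{C|\mathrm{Im}\,z|}$. So (P2) and Cauchy's estimate on discs of radius $r/N$ give $|p^{(r)}|\le(C_1N)^r\|p\|_\infty$ on $[-1/2,1/2]$. If $p(z_j)=(-1)^j$, its $r$th difference has modulus $2^r$, and therefore $2^r\le(C_1N\delta)^r\|p\|_\infty$. At $\delta=1/(C_1N)$, (P1) now gives $\lambda(\delta)\ge4^{m-1}/(N+1)^2\ge L^A$.

The intermediate value theorem completes the proof. □

We now state the central estimate.

**Theorem 2** Fix $s\ge0$ and $A>0$, and put $R=B_k/k$. There is a constant $R_0$ such that, on $G_k$ and for $R_0\le R\le L^A$,
$$cRL^{-2s}\ \le\ \sup_{\|f_0\|_{\mathscr C^s}\le1}\ \max_{\sum_in_i\le B_k}\mathrm{IMSE}_k\ \le\ CRL^{-2s}.$$

*Proof.* Let $p$ be a best uniform approximation to $f_0/w$ of degree $\lfloor L/2\rfloor$. Part 1 of Lemma 1 and (4) give, for every design and allocation,
$$\Phi(f_0)\le J_{f_0}(wp)\le k^{2/3}\|f_0\|_\infty^2+CB_k\|f_0/w-p\|_\infty^2. \tag{11}$$
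The upper bound follows from (P4) and Theorem 1. We prove the lower bound in three steps.

*Step 1: the response and the allocation.* Let $N$ be the largest integer with $(N+1)^2\gamma_N\le k$, so that $N\sim L$. Put $j_0=\lceil A\rceil+5$. Part 3 of Lemma 1, (P1) and the identity $\gamma_{n+1}/\gamma_n=2(n+1)/\theta$ give
$$\|wp\|_K^2\le Ck\|p\|_2^2\ \text{ for univariate }p\in\mathscr P_N,\qquad \gamma_{N+j_0}\ge kL^{A+1}. \tag{12}$$

Let $\epsilon\in(0,1)$ be a constant to be fixed in Step 3. Until then, no constant $C$ depends on $\epsilon$. Assume $R\ge9/\epsilon$, and apply Lemma 3 with $\Lambda=\epsilon R$.

Take a smooth $\psi$ supported in $(-1/2,1/2)$, with $0\le\psi\le1=\psi(0)$. Regarding univariate functions as functions of the first coordinate, define
$$\varphi(z)=\sum_jv_j\psi\big((z-z_j)/\delta\big),\qquad f=w\varphi .$$
Then $\|f\|_\infty\le1$, and $\|f\|_{\mathscr C^{s'}}\le CL^{s'}$ for every fixed $s'$.

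Let $\bar\nu$ be the product of $\sum_j\nu_j\delta_{z_j}$ and the uniform probability measure in the other coordinates. In each cell $E$, select the design point $\mathbf x_E$ of least index and give it $1+\lfloor B_k\bar\nu(E)/2\rfloor$ replications. Give every other point one replication. The total is at most $k+B_k/2\le B_k$.

*Step 2: SK nearly fits the signs $v_j$.* Let $p\in\mathscr P_N$ interpolate $v$ with $\|p\|_2^2=\epsilon R$. Then
$$J_f(wp)\le\|wp\|_K^2+Ck\|\varphi-p\|_k^2+CB_k\sum_E\bar\nu(E)(\varphi-p)^2(\mathbf x_E).$$
The first two terms are at most $C\epsilon B_k$, by (12), (5), (P1) and $\epsilon R\ge9$. The function $\varphi-p$ vanishes on the support of $\bar\nu$ and has Lipschitz constant $L^{\mathscr O(1)}$. Cells have diameter $\mathscr O(k^{-1/(2d)})$, so the third term is $o(B_k)$. Hence $\Phi(f)\le C\epsilon B_k$.

Write $h=Sf=wF$. By (1), $Q(h)\le CB_k$. By (8) and Part 2 of Lemma 1, $F$ also has Lipschitz constant $L^{\mathscr O(1)}$. The point $\mathbf x_E$ has at least $B_k\bar\nu(E)/2$ replications, so
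$$\int(F-\varphi)^2\,d\bar\nu\le2\sum_E\bar\nu(E)(F-\varphi)^2(\mathbf x_E)+o(1)\le C\frac{\Phi(f)}{B_k}+o(1)\le C\epsilon. \tag{13}$$

*Step 3: such a fit must be large.* Let $\bar F$ be the average of $F$ over all coordinates except the first. Jensen's inequality, (13) and (6) give
$$\sum_j\nu_j(\bar F(z_j)-v_j)^2\le C\epsilon,\qquad\|\bar F\|_2\le C\|h\|_2,\qquad|\bar F(z)|\le C\sqrt{B_k}\,e^{\theta|z|^2}.$$
By Part 3 of Lemma 1 and (12), some $P\in\mathscr P_{N+j_0}$ satisfies $\|\bar F-P\|_\infty^2\le C/L$. Put $u_j=P(z_j)$. Applying Lemma 2 exactly $j_0$ times gives
$$|u|_\delta\le16^{j_0}\|P\|_2\le C\big(\|h\|_2+L^{-1/2}\big).$$
On the other hand, $\sum_j\nu_j(u_j-v_j)^2\le C\epsilon$, so (10) gives
$$|u|_\delta\ge|v|_\delta-|u-v|_\delta\ge\sqrt{\epsilon R}\,\big(1-C\sqrt\epsilon\big).$$
Fix $\epsilon$ so that the last factor is at least $1/2$. Then $\|h\|_2\ge c\sqrt R$. Since $\|f\|_\infty\le1$, a sufficiently large $R_0$ ensures
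$$\|Sf-f\|_2\ge c\sqrt R. \tag{14}$$
Taking $f_0=f/(CL^s)$ proves the lower bound. □

The function in this proof changes with $k$. The next result shows that one fixed response suffices.

**Corollary 3** For $s>0$, the following statements are equivalent.

1. $B_k=o\big(k(\log k/\log\log k)^{2s}\big)$.
2. SK is information consistent for every $f_0\in\mathscr C^s$ and every sequence of allocations within budget.
3. SK is consistent for every $f_0\in\mathscr C^s$ and every sequence of allocations within budget.

For $s=0$, the equivalence holds with Statement 1 replaced by $B_k=\mathscr O(k)$.

*Proof.* For fixed $\lambda>0$, the Gaussian kernel matrix $\mathbf G$ of any $n\ge2$ points of $\mathscr X$, repetitions allowed, satisfies $\log|\mathbf I+\lambda\mathbf G|\le C\log^{d+1}n$ (Janz et al. 2026, Corollary 3 and Proposition 14). Listing each $\mathbf x_i$ exactly $n_i$ times shows that $\log|\mathbf B|=o(k)$ uniformly.

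Under Statement 1, (11) gives $\Phi(f_0)=o(k)$ uniformly, by (P4) if $s>0$ and by Weierstrass's theorem if $s=0$. So (3) gives Statement 2. Statement 2 implies Statement 3 by Theorem 1.

Suppose that Statement 1 fails. Along a subsequence, the budget then permits $kR_k$ replications, where $R_k\to\infty$ and
$$R_k=cL^{2s}\ \text{ if }s>0,\qquad R_k=\min(B_k/k,L)\ \text{ if }s=0 .$$
For this value of $R$, let $f_k$ be the function and $S_k$ the map given by Step 1 above. Put $g_k=R_k^{-1/2}f_k$. The $g_k$ are nonrandom and smooth. They are bounded in $\mathscr C^s$ and tend to zero uniformly, as do their derivatives of order less than $s$. The first coordinate lies in $[L^{-1/2},2L^{-1/2}]$ on the support of $g_k$.

Choose $k_1<k_2<\cdots$ so sparse that these intervals are disjoint and
$$\Big\|\sum_{l<j}g_{k_l}\Big\|_{\mathscr C^{s+1}}^2\le\frac{L_{k_j}}j,\qquad\Big\|\sum_{l>j}g_{k_l}\Big\|_\infty\le\frac1{R_{k_j}} .$$
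Any two points meet at most two of the supports, so $f_0=\sum_lg_{k_l}$ belongs to $\mathscr C^s$.

Take $k=k_j$ and work on $G_k$. By the upper bound of Theorem 2 with smoothness $s+1$, the sum over $l<j$ has squared bias at most $C/j$. By the same bound with smoothness 0, the sum over $l>j$ has squared bias at most $C/R_k$. By (14), $\|S_kg_k-g_k\|_2\ge c$. Linearity gives $\|S_kf_0-f_0\|_2\ge c-o(1)$. Since $\mathrm P(G_k)\to1$, Statement 3 fails. □

**Remark 1** For a Lipschitz response, the average number of replications must be $o((\log k/\log\log k)^2)$ if every allocation is to be safe. This gives a predictive reason for the dense and shallow designs recommended by Zhang and Chen (2021). A larger budget can be protected by spreading a fixed fraction of it evenly. Then $k\underline n\ge cB_k$, and Theorem 1 and (11) give consistency for every continuous $f_0$.

The allocation in Theorem 2 is carefully chosen. Once the budget is $k^b$ with $b>1$, it is enough to favor one region.

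For a closed interval $I\subset[-1,1]$, let $\rho_I$ be $\rho$ composed with the affine map taking $I$ to $[-1,1]$. Put $\rho_*=\max_{[-1,1]}\rho_I$. Let $\rho_0$ be the supremum of the $\varrho>1$ for which $f_0|_I$ extends analytically to the ellipse $\{\rho_I<\varrho\}$, with $\rho_0=1$ if there is none.

**Theorem 4** Fix $a>0$ and a closed box $I\subset\mathscr X$ with nonempty interior. Let $n_i=\lceil k^a\rceil$ for $\mathbf x_i\in I$ and $n_i=1$ otherwise.

1. If two bounded functions $f$ and $\tilde f$ agree on $I$, then $\|Sf-S\tilde f\|_\infty\le k^{-a/2+o(1)}$ on $G_k$.
2. Let $d=1$, let $f_0$ be continuous, and suppose that $\rho_0<\rho_*$. Then SK is inconsistent, and almost surely
$$\limsup_{k\to\infty}\frac{\log\mathrm{IMSE}_k}{L}\ge2(1+a)\log\frac{\rho_*}{\rho_0}>0 .$$

*Proof.* Put $M_k=k\lceil k^a\rceil$. Let $h=wF$ satisfy $Q(h)\le1$, and let $p$ be the Taylor polynomial of $F$ of degree $\lceil(2+a)L\rceil$. Lemma 1 gives $\|F-p\|_\infty^2\le1/M_k$, and hence $\|p\mathbf 1_I\|_k^2\le C/M_k$. Apply (5) and (P1) on the box formed by the cells inside $I$, and then apply (P2). This gives $\|p\|_\infty^2\le C^L/M_k$. Therefore, on $G_k$,
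$$\sup_{\mathbf x}\sigma^2(\mathbf x)\le k^{o(1)}/M_k. \tag{15}$$
By (1), $Q(S(f-\tilde f))\le Ck$. Part 1 now follows from (2) and (15).

For Part 2, let $\xi$ be the design distribution weighted by $\mathbf 1_Iw^2/\mathsf V$, and let $p_n$ be its orthonormal polynomials. Put $F_0=f_0/w$ and $c_n=\int F_0p_n\,d\xi$. By (P1) and (P2), $|p_n(z)|\le C(n+1)\rho_I(z)^n$. It follows that
$$\limsup_n|c_n|^{1/n}\ge1/\rho_0, \tag{16}$$
since otherwise $\sum_nc_np_n$ would continue $F_0|_I$ to a larger ellipse.

By Hoeffding's inequality and the Borel–Cantelli lemma, two properties hold almost surely for all large $k$. First, $G_k$ occurs. Second, for all $j\le\log k$, the empirical means of $\mathbf 1_Iw^2x^j/\mathsf V$ and $\mathbf 1_Iw^2F_0x^j/\mathsf V$ are within $k^{-1/3}$ of their expectations. Fix such a design sequence and $\eta\in(0,1/2)$. Put $\ell_k=(1+a)L_k$, and call a quantity *negligible* if it is $\mathscr O(k^{-c})$ for some $c>0$.

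Write $h=Sf_0=wF$. By (1) and (15), $\|h\|_K^2\le CM_k$ and $\|h\|_\infty\le k^{o(1)}$. By Lemma 1, the Taylor polynomial $P_k$ of $F$ of degree $\lfloor(1+\eta)\ell_k\rfloor$ differs negligibly from $F$ on $\mathscr X$. Stationarity of $J_{f_0}$ gives
$$\langle h,wp_n\rangle_K=\sum_it_iw(x_i)^2(F_0-F)(x_i)p_n(x_i).$$
Divide by $M_k$, and let $n\le(1-\eta)\ell_k$. The left side is negligible because $\|wp_n\|_K^2\le M_k^{1-\eta+o(1)}$. The terms with $x_i\notin I$ total at most $k^{1+o(1)}/M_k$. In the remaining terms, replace $F$ by $P_k$ and empirical means by expectations. The error is negligible, since the coefficients of $p_n$ and $P_kp_n$ are at most $k^{o(1)}$. Thus, uniformly in $n\le(1-\eta)\ell_k$,
$$\int P_kp_n\,d\xi-c_n\quad\text{is negligible}. \tag{17}$$

For large $n$, choose $k<k'$ with $\ell_k\sim(1-\eta)n$ and $\ell_{k'}\sim(1+2\eta)n$. Negligible quantities are then $\mathscr O(e^{-cn\log n})$. Put $n_-=\lfloor(1-2\eta)n\rfloor$ and $n_+=\lfloor(1+4\eta)n\rfloor$. Let $u$ be $P_{k'}-P_k$ minus its $L^2(\xi)$ projection on $\mathscr P_{n_-}$. By (17), this projection is negligible on $\mathscr X$. Moreover, $\deg u\le n_+$ and $\deg P_k<n\le(1-\eta)\ell_{k'}$, so
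$$\|u\|_{L^2(\xi)}\ge|c_n|-\mathscr O(e^{-cn\log n}). \tag{18}$$

It remains to show that $u$ grows quickly outside $I$. In coordinates where $I=[-1,1]$, the polynomial $W(\zeta)=\zeta^{n_+}u((\zeta+\zeta^{-1})/2)$ is bounded on the unit disc by $M=\max_I|u|$. Using (P1), the orthogonality of $u$ to $\mathscr P_{n_-}$, and (P3) with $\varrho=2$, we get
$$cM/n\le\|u\|_{L^2(\xi)}\le C2^{n_+-n_-}\max_{|\zeta|=1/2}|W|.$$
Fix $\varrho\in(\rho_0,\rho_*)$. Let $\Gamma$ be a real segment $1/\rho_*\le|\zeta|\le1/\varrho$ that corresponds to points of $\mathscr X$. The two-constants theorem (Ransford 1995) provides $\alpha=\alpha(\Gamma)>0$ with
$$\max_{|\zeta|=1/2}|W|/M\le\big(\max_\Gamma|W|/M\big)^\alpha .$$
Hence $\max_\Gamma|W|\ge Me^{-C\eta n}$ for large $n$, where $C$ does not depend on $\eta$. It follows that $\|u\|_\infty\ge c\varrho^ne^{-C\eta n}\|u\|_{L^2(\xi)}$.

Take $\eta$ small. By (16), (18) and Part 2 of Lemma 1,
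$$\max(\mathrm{IMSE}_k,\mathrm{IMSE}_{k'})\ge(\varrho/\rho_0)^{2n}e^{-C\eta n}$$
eventually along a nonrandom sequence of $n$. By Fatou's lemma, the average IMSE is unbounded. Letting $\eta\downarrow0$ and then $\varrho\uparrow\rho_*$ gives the stated rate. □

**Remark 2** By Part 1, if $f_0$ vanishes on $I$, the predictor tends to zero everywhere, although the number of outputs outside $I$ tends to infinity.

Part 2 applies to the M/M/1 response $f_0(x)=x/(1-x)$ used by Ankenman et al. (2010). Take the design space $[0.3,0.9]$, rescaled to $[-1,1]$, and favor its upper half $I=[0.6,0.9]$. Then $\rho_0=3$ and $\rho_*=3+\sqrt8$, so the IMSE is unbounded for every $a>0$. Discarding all but one replication at each point restores consistency. So does a Matérn kernel, whose RKHS contains this response.

Finally, we identify the univariate responses that need no ceiling. Let
$$\Omega=\{z\in\mathbb C:|z-1|<2\}\cup\{z\in\mathbb C:|z+1|<2\}.$$
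This is the classical region for polynomial interpolation at arbitrary nodes (Krylov 1962). It is strictly smaller than the region in the sufficient condition of Yarotsky (2013) for noiseless Gaussian interpolation, which contains all points within distance 2 of $[-1,1]$.

**Theorem 5** Let $d=1$ and let $f_0$ be continuous.

1. If $f_0$ extends analytically to a neighborhood of $\overline\Omega$, then $\mathrm{IMSE}_k\le Ce^{-cL}$ on $G_k$, uniformly over allocations. Hence SK is consistent under every allocation.
2. If, for some $b>1$, SK is consistent under every sequence of allocations within budget $k^b$, then $f_0$ extends analytically to $\Omega$.

*Proof.* For Part 2, apply Theorem 4 with $a=(b-1)/2$ and $I=[1-2\epsilon,1]$, for each $\epsilon\in(0,1)$. It shows that $f_0|_I$ extends to the open ellipse with foci $1-2\epsilon$ and $1$ whose boundary passes through $-1$. These extensions agree on overlaps. Their domains cover the disc $|z-1|<2$, and the intervals cover $(-1,1]$. The other disc is treated symmetrically, and the two extensions agree on $(-1,1)$.

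For Part 1, the design points are almost surely distinct. Let $\pi_0,\ldots,\pi_k$ be the monic orthogonal polynomials of $\xi=\sum_it_iw(x_i)^2\delta_{x_i}$. Put
$$\kappa_n=\|\pi_n\|_{L^2(\xi)},\qquad\beta_n=\big(n!/(2\theta)^n\big)^{1/2}.$$
Let $N$ be the first index with $\kappa_N\le\beta_N$. It exists because $\kappa_k=0$. For $n\le L/2$, (5), (P1) and (9) give $\kappa_n^2\ge ck4^{-n}>\beta_n^2$, so $N\ge L/2$. All $o(N)$ terms below are uniform over designs and allocations.

The zeros $\zeta_1,\ldots,\zeta_N$ of $\pi_N$ lie in $[-1,1]$. Choose $\epsilon\in(0,1/2)$ so that $F_0=f_0/w$ is analytic on the union of the closed discs of radius $2+2\epsilon$ about $\pm1$. On the boundary of this union, $|z-t|\ge1+|t|+2\epsilon$ for all $t\in[-1,1]$. Put
$$M=\prod_j(1+|\zeta_j|+2\epsilon),\qquad r=\frac{2+\epsilon}{2+2\epsilon}<1 .$$
Then, for $x\in\mathscr X$,
$$|\pi_N(x)|\le|\pi_N(x+i\epsilon)|\le r^NM. \tag{19}$$

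Let $P\in\mathscr P_{N-1}$ interpolate $F_0$ at the $\zeta_j$. Hermite's contour formula gives $|F_0-P|\le C|\pi_N|/M$ on $\mathscr X$. It also bounds the divided difference $F_0[\zeta_1,\ldots,\zeta_{n+1}]$ by $C3^{N-n}/M$. Furthermore,
$$\tau\Big\|w\prod_{j\le n}(x-\zeta_j)\Big\|_K\le\sum_j\binom nj\beta_{n-j}\le\beta_n\sum_j\frac{(2\theta n)^{j/2}}{j!}\le\beta_ne^{\sqrt{2\theta n}} .$$
Since $3^{-n}\beta_n$ eventually increases to infinity, Newton's interpolation formula yields $\|wP\|_K\le e^{o(N)}\beta_N/M$. Together with (1) and $\kappa_N\le\beta_N$, this gives
$$Q(Sf_0-wP)\le J_{f_0}(wP)\le e^{o(N)}\beta_N^2/M^2. \tag{20}$$

We next bound the predictive variance. Let $h=wF$ satisfy $Q(h)\le1$. By (6) and Cauchy's estimate with radius $\sqrt{N/(2\theta)}$, we have $|F^{(N)}|/N!\le e^{o(N)}/\beta_N$ on $\mathscr X$. So the interpolant $\tilde P\in\mathscr P_{N-1}$ of $F$ at the $\zeta_j$ satisfies
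$$|F-\tilde P|\le e^{o(N)}|\pi_N|/\beta_N\ \text{ on }\mathscr X,\qquad\|\tilde P\|_{L^2(\xi)}\le e^{o(N)} .$$
For $z=x+i\epsilon$, the Christoffel–Darboux formula gives
$$Z:=\sum_{n<N}\frac{|\pi_n(z)|^2}{\kappa_n^2}=\frac{\mathrm{Im}\big(\pi_N(z)\overline{\pi_{N-1}(z)}\big)}{\epsilon\kappa_{N-1}^2}\le\frac{|\pi_N(z)|\sqrt Z}{\epsilon\kappa_{N-1}} .$$
Each $\pi_n$ has real zeros, so $|\pi_n(x)|\le|\pi_n(z)|$, and hence $|\tilde P(x)|\le\sqrt Z\,\|\tilde P\|_{L^2(\xi)}$. Also $\kappa_{N-1}>\beta_{N-1}=e^{-o(N)}\beta_N$. By (19) and (2), we conclude that $\sigma(x)\le e^{o(N)}r^NM/\beta_N$.

Combining this with (20),
$$|Sf_0(x)-f_0(x)|\le\sigma(x)\,Q(Sf_0-wP)^{1/2}+|wP-f_0|(x)\le e^{o(N)}r^N\le Ce^{-cL}.$$
The variance term is bounded by (8), and $G_k^c$ is handled as in Theorem 1. □

## 4 CONCLUSIONS

In this paper, we showed that additional replications can make the SK predictor inconsistent, even with a well-spread design and known noise variances. For the Gaussian kernel, we found the exact budget ceiling over each Hölder class and showed that it is also the ceiling for information consistency. Spreading a fixed fraction of a polynomial budget evenly removes the ceiling for prediction.

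Our analysis keeps the hyperparameters fixed, and it remains to determine how far estimating the length-scale raises the ceiling. Theorem 5 leaves open the functions that are analytic in $\Omega$ but singular on its boundary. The sharp ceiling for Matérn kernels with responses outside their RKHS is a further question.
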